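# Last-iterate Convergence to Trembling-hand Perfect Equilibria in Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernasconi, Marchesi, and Trovò gave a tree-traversal algorithm whose last iterate converges to an *extensive-form perfect equilibrium* (EFPE) of a two-player zero-sum sequential game. Their guarantee is asymptotic and relies on an unspecified game-dependent exponent, and they left finite rates open. We give deterministic, uncoupled dynamics that use the same resources per round (one gradient, linear time, and linear memory, in exact arithmetic) and need a number of rounds that is *independent of the target accuracy*. In a game with $N$ sequences, for any prescribed non-increasing sequence $\delta_t>0$, the strategies played in round $t$ are within $\delta_t$ of a fixed EFPE, at every information set, once $t$ exceeds $O(N^{5/2}\log\kappa)$. The players need not know the condition number $\kappa$. For rational games, $\log\kappa$ is polynomial in the input length, and an exact EFPE can be read off the iterates after polynomially many rounds. In contrast, we show that the earlier algorithm converges no faster than $T^{-O(1/N)}$ on some games of constant depth. We also extend the convergence result to network zero-sum games with any number of players.

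## 1 Introduction

A *Nash equilibrium* (NE) of a sequential game may behave badly after a mistake, because it places no constraint on information sets that equilibrium play avoids. The EFPE of Selten (1975) removes this defect. One forces every action to have probability at least $\epsilon$, solves the resulting game, and sends $\epsilon$ to zero.

Large games are usually solved by iterative methods, which access the payoffs only through tree traversals and keep a few strategy-sized vectors in memory. Bernasconi et al. (2022) designed the first such method that converges to an EFPE. It follows the equilibria of games with trembles $\epsilon_k$ and regularization $1/\lambda_k<\epsilon_k^d$. Their main theorem says that, if $d$ is large enough for the game at hand, the iterates that end the phases converge to an EFPE in sequence form. It gives no value of $d$ and no bound on the distance from an EFPE. The authors pose such a bound as an open problem.

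In this paper, we solve that problem in a strong form. After $O(N^{5/2}\log\kappa)$ rounds, our dynamics converge **at any rate chosen in advance**, be it linear, doubly exponential, or faster (Theorem 4). The guarantee covers every strategy played from then on. It holds in behavioral form, so it also applies at information sets that a player's own equilibrium strategy avoids. If the utility matrix has common denominator $Q$, the iterates determine an exact EFPE after $O(N^{7/2}\log(NQ))$ rounds (Corollary 1).

The main idea is that the sequence of regularized equilibria need not be followed to its end. With a quadratic regularizer, an accurate solution at *one* sufficiently small $\epsilon$ reveals a face of the perturbed polytope. A single linear system on that face then approximates the EFPE as well as we wish (Theorem 2). We find the face by Newton steps. The players solve the Newton systems using only their own gradients, while their play stays near their latest estimate.

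We complement this with a lower bound for the earlier algorithm (Proposition 2) and an extension to many players (Theorem 6). Our bounds count exact arithmetic operations. We make no claim about floating-point stability or noisy feedback, and we report no experiments.

## 2 Related Works

Trembling-hand refinements of two-player zero-sum games can be computed in polynomial time by linear programming (Miltersen and Sørensen, 2010; Farina and Gatti, 2017; Farina et al., 2018). These algorithms are centralized and operate on the explicit program. We borrow from them the idea that the signs of the polynomials in Cramer's rule stabilize for small trembles.

Among iterative methods, those of Farina et al. (2017) and Kroer et al. (2017) keep the trembles fixed. The closest work is that of Bernasconi et al. (2022), from which we take the combination of regularization, perturbation, and phases. Ren et al. (2025) reduce the trembles adaptively and prove asymptotic guarantees. None of these papers bounds the time needed to approach an exact EFPE. For plain NEs, linear last-iterate rates are known, with payoff-dependent contraction factors (Wei et al., 2021; Lee et al., 2021; Piliouras et al., 2022). Our bound is logarithmic in its condition number and independent of the accuracy.

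Several of our tools are classical:

- The Newton analysis adapts that of Roos and Vial (1992). Terminating an interior-point method by guessing a face goes back to Ye (1992).
- Solving Newton systems through matrix-vector products is the basis of matrix-free interior-point methods (Gondzio, 2012).
- The proof of Theorem 2 uses the argument of Céa (1964).
- Cai et al. (2025) use linearity of the feedback to recover gradients at unplayed points. Our Lemma 1 is a variant of that idea.
- Section 6 uses minimal polynomials as in Wiedemann (1986) and Sundaram and Hadjicostis (2007).

## 3 Preliminaries

### 3.1 Extensive-form Games and Sequence Form

We consider finite two-player zero-sum games with perfect recall and payoffs in $[-1,1]$, written in sequence form (von Stengel, 1996). Player $i$ has a set $\Sigma_i$ of *sequences*: the empty one, and a pair $\sigma=(I,a)$ for each of the $n_I$ actions at each of their information sets (*infosets*) $I$. We write $\sigma^-$ for the sequence of that player leading to $I$, and $\Sigma^+$ for the set of nonempty sequences of both players. We fix an integer $N\ge\max\{6,|\Sigma_1|+|\Sigma_2|\}$.

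A profile is a vector $z=(z_1,z_2)=(x,y)\ge0$ that equals $1$ on the empty sequences and in which the entries at each infoset sum to the entry of the sequence leading to it. We write these equations as $Fz=f$ and define

$$\mathcal E=\{z:Fz=f\},\qquad \mathcal L=\ker F=\mathcal L_1\times\mathcal L_2,\qquad \mathcal Z=\{z\in\mathcal E:z\ge0\}.$$

Player 1 maximizes $x^\top Uy$, where $U$ has entries in $[-1,1]$. Let $Az=(-Uy,U^\top x)$, so that $A$ is skew-symmetric and $\|A\|_2\le N$. The *Nash gap* is $\mathrm{Gap}(z)=\max_{w\in\mathcal Z}\langle Az,z-w\rangle$.

A positive profile $z$ has the behavioral form $\pi(z)[\sigma]=z[\sigma]/z[\sigma^-]$. We use two elementary estimates. If behavioral profiles $\pi,\pi'$ have sequence forms $z,z'$, telescoping the products gives

$$\|z-z'\|_\infty\le\|\pi-\pi'\|_1\le N\|\pi-\pi'\|_\infty. \tag{1}$$

If $z\in\mathcal Z$ is positive, $w\in\mathcal E$, and $\theta\le1/2$, then

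$$\|w-z\|_\infty\le\theta\min_\sigma z[\sigma]\quad\Longrightarrow\quad w>0\ \text{ and }\ \|\pi(w)-\pi(z)\|_\infty\le\tfrac{2\theta}{1-\theta}\le4\theta. \tag{2}$$

Both estimates also hold for each player separately.

### 3.2 Extensive-form Perfect Equilibria

For $0<\epsilon\le1/(2N)$, the *slack* of $\sigma\in\Sigma^+$ is $(M_\epsilon z)[\sigma]=z[\sigma]-\epsilon z[\sigma^-]$. Let $\mathcal Z^\epsilon=\{z\in\mathcal E:M_\epsilon z\ge0\}$. The coordinates of any point of $\mathcal Z^\epsilon$ lie in $[\epsilon^N,1]$.

**Definition 1.** An *$\epsilon$-EFPE* is a point $z\in\mathcal Z^\epsilon$ such that $\langle Az,w-z\rangle\ge0$ for all $w\in\mathcal Z^\epsilon$. An *EFPE* is a limit point, as $\epsilon\to0$, of behavioral forms of $\epsilon$-EFPEs.

The sequence form of an EFPE is an EFPE in the sense of Bernasconi et al. (2022). By (1), our behavioral bounds also control their $\ell_2$-distance, up to a factor $N^{3/2}$.

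### 3.3 Interaction Model

In round $t$ the players choose $z^{(t)}=(x^{(t)},y^{(t)})\in\mathcal Z$. Player 1 observes $Uy^{(t)}$ and player 2 observes $U^\top x^{(t)}$. One tree traversal computes both vectors. The dynamics are *uncoupled*: beyond this feedback, players know only their own index, their own sequences, and the common inputs of the algorithm.

We call the dynamics *lightweight* if each player stores $O(N)$ numbers and performs $O(N)$ arithmetic operations and comparisons per round. The algorithm of Bernasconi et al. has these costs. A restriction of this kind is needed, as observed by Daskalakis et al. (2011). Without it, the players could record $U$, which may have order $N^2$ nonzero entries, and solve a linear program.

## 4 From One Regularized Equilibrium to an EFPE

In this section, we describe a family of regularized equilibria that converges to an EFPE. We then show that one member of the family is enough to approximate the limit arbitrarily well. All proofs are deferred to the appendices.

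### 4.1 Regularized and Perturbed Games

For $\tau>0$, consider the game on $\mathcal Z^\epsilon$ with utility $x^\top Uy-\frac\tau2\|x\|_2^2+\frac\tau2\|y\|_2^2$. Let $G_\tau=A+\tau\,\mathrm{Id}$. Since $G_\tau$ is strongly monotone, the game has a unique equilibrium $z^\star_{\epsilon,\tau}$, characterized by

$$\langle G_\tau z^\star_{\epsilon,\tau},w-z^\star_{\epsilon,\tau}\rangle\ge0\qquad\forall w\in\mathcal Z^\epsilon.$$

Call $B\subseteq\Sigma^+$ *admissible* if it omits at least one action of every infoset. Let $M_{\epsilon,B}$ consist of the rows of $M_\epsilon$ indexed by $B$. For admissible $B$, the system

$$G_\tau z=F^\top\mu+M_{\epsilon,B}^\top\nu,\qquad Fz=f,\qquad M_{\epsilon,B}z=0 \tag{3}$$

has a unique solution $(z,\mu,\nu)$ (Lemma 2). By Cramer's rule, each entry of $z$, $\nu$, and $M_\epsilon z$ is a polynomial in $(\epsilon,\tau)$ divided by the determinant of (3). Let $\mathcal P$ be the finite set of all nonzero numerators and determinants obtained in this way, over all admissible $B$.

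**Definition 2.** The *condition number* $\kappa$ is the least number $\kappa\ge N$ such that, for every $P\in\mathcal P$, the absolute values of the nonzero coefficients of $P$ are at least $1/\kappa$ and sum to at most $\kappa$. We set $\bar\epsilon=1/(10\kappa^2)$.

The condition number is finite for every game. We assume neither genericity nor uniqueness of equilibria.

**Theorem 1.** *There is an EFPE $\pi^\star$ such that, for all $0<\epsilon\le\bar\epsilon$ and $0<\tau\le\epsilon^{2N}$,*
$$\|\pi(z^\star_{\epsilon,\tau})-\pi^\star\|_\infty\le3\kappa^2\epsilon.$$

**Proposition 1.** *Suppose that $QU$ is an integer matrix for a positive integer $Q$, and let $W=2(2N)^{2N}Q^N$. Then $\kappa\le W$, and every entry of $\pi^\star$ is a fraction with denominator at most $W$.*

From now on, $z^\star_\epsilon$ stands for $z^\star_{\epsilon,\tau}$ with $\tau=\epsilon^{2N}$.

### 4.2 How to Skip the Rest of the Sequence

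Given $\tilde z\in\mathcal Z^\epsilon$, define its set of nearly tight constraints as

$$B_\epsilon(\tilde z)=\{\sigma\in\Sigma^+:(M_\epsilon\tilde z)[\sigma]\le2\epsilon^{5N}\}.$$

This set is always admissible, because the slacks at an infoset $I$ sum to at least $(1-n_I\epsilon)\epsilon^N\ge\epsilon^N/2>2N\epsilon^{5N}$.

**Theorem 2.** *Let $0<\epsilon,\zeta\le\bar\epsilon$, and let $\tilde z\in\mathcal Z^\epsilon$ satisfy $\|\tilde z-z^\star_\epsilon\|_2\le\epsilon^{5N}$. Let $\hat z$ solve (3) with the set $B_\epsilon(\tilde z)$, tremble $\zeta$, and regularization $\zeta^{2N}$. Then $\hat z$ is a positive profile and*
$$\|\pi(\hat z)-\pi^\star\|_\infty\le4\kappa^2\zeta.$$

The accuracy required of $\tilde z$ does not depend on $\zeta$, which may be arbitrarily small. The set $B_\epsilon(\tilde z)$ may contain constraints that are not tight at $z^\star_\epsilon$. The proof shows that their slacks vanish to such a high order that imposing them is harmless.

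### 4.3 The Cost of Following the Whole Sequence

Bernasconi et al. (2022) regularize with $1/\lambda_k$ times a dilated, shifted entropy. Their convergence theorem requires phase $k$ to last $T_k\ge2\lambda_k^2/\eta$ iterations, where $\eta$ is a fixed learning rate. The next result shows that their exponent $d$ must grow linearly with the size of the game, even at constant depth.

**Proposition 2.** *For every $n\ge2$, there is a game of depth four with $6n+2$ sequences and $8nU$ integral that has the following property. Suppose that $\epsilon_k\to0$, $\lambda_k\to\infty$, and the regularized equilibria of Bernasconi et al. converge to an EFPE in sequence form. Then $\lambda_k\epsilon_k^{n-1}\to\infty$. Consequently, an iterate of their algorithm that ends a phase after $T$ iterations in total is at distance $\Omega(T^{-1/(2n-2)})$ from every EFPE.*

Their algorithm thus needs $\Omega(\delta^{-(2n-2)})$ iterations to reach accuracy $\delta$ in these games. Ours identifies an exact EFPE in $O(n^{7/2}\log n)$ rounds.

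## 5 Efficient Last-iterate Algorithm for EFPEs

The players keep a positive profile $\bar z$, called the *anchor*, and always play near it. All their interaction consists of the following *exchanges*.

**Lemma 1.** *Let $\gamma\in(0,1]$, and let each player $i$ hold a vector $p_i\in\mathcal L_i$. In three rounds, each player can learn their own blocks of $A\bar z$ and $Ap$. The profiles played are positive and within $\ell_\infty$-distance $\gamma$ of $\bar z$, in both sequence and behavioral form.*

Taking $p=z-\bar z$, one exchange also provides $Az$ for any $z\in\mathcal E$.

The algorithm repeatedly solves one type of linear problem. Given $\epsilon,\tau>0$, an admissible $B$, weights $\omega\ge0$ on $\Sigma^+$, and a vector $g$, let

$$\mathcal L_B=\{h\in\mathcal L:M_{\epsilon,B}h=0\},\qquad H=\tau\,\mathrm{Id}+M_\epsilon^\top\mathrm{diag}(\omega)M_\epsilon.$$

The problem is to

$$\text{find }h\in\mathcal L_B\text{ such that }(A+H)h-g\perp\mathcal L_B. \tag{4}$$

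Let $D_\sigma$ be the number of sequences having $\sigma$ as a prefix, including $\sigma$ itself. The starting point $z^\circ$ plays each action $a$ at infoset $I$ with probability proportional to $D_{(I,a)}$.

We set $\epsilon_k=N^{-6\cdot2^k}$ for $k\ge0$, and we let $t_k$ be the last round of phase $k$. Each problem (4) takes a fixed number of rounds (Theorem 5), so $t_k$ is known in advance. Products and quotients of vectors are taken entrywise.

> **Algorithm 1** (inputs: $N$ and a non-increasing sequence $\delta_t\in(0,1]$)
>
> Set $\bar z\gets z^\circ$ and $\zeta_0\gets1$. For $k=1,2,\dots$, run the following phase, with $\gamma=\zeta_{k-1}$ in all exchanges.
>
> 1. Set $\tilde z\gets\text{Solve}(\epsilon_k)$ and $B\gets B_{\epsilon_k}(\tilde z)$.
> 2. Set $\zeta_k\gets\epsilon_k\,\delta_{t_{k+1}}$ and $\tau\gets\zeta_k^{2N}$.
> 3. Let $w$ be the profile that plays each action in $B$ with probability $\zeta_k$ and splits the remaining probability evenly among the other actions.
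> 4. Solve (4) with tremble $\zeta_k$, regularization $\tau$, set $B$, $\omega=0$, and $g=-G_\tau w$. Set $\hat z\gets w+h$.
> 5. Each player $i$ sets $\bar z_i\gets\hat z_i$ if $\hat z_i>0$ and $\|\hat z_i-\tilde z_i\|_\infty\le\epsilon_{k-1}$, and sets $\bar z_i\gets\tilde z_i$ otherwise.

> **Algorithm 2** Solve$(\epsilon)$
>
> Set $z\gets z^\circ$, $\lambda\gets\epsilon$, $\tau\gets\epsilon^{2N}$, and $\ell\gets\lceil\sqrt N\rceil$. Repeat $70\ell N\lceil\log_2(1/\epsilon)\rceil$ times:
>
> 1. Set $\lambda\gets(1+\frac1{5\ell})\lambda$ and $s\gets M_\epsilon z$.
> 2. Solve (4) with $B=\emptyset$, $\omega=1/(\lambda s^2)$, and $g=M_\epsilon^\top(1/(\lambda s))-G_\tau z$.
> 3. Set $z\gets z+h$.
>
> Return $z$.

The point $\hat z$ in Algorithm 1 solves (3). Algorithm 2 performs Newton steps along the logarithmic-barrier path of the regularized game.

**Theorem 3.** *For $\epsilon\le N^{-6}$, Algorithm 2 is well defined and returns $\tilde z\in\mathcal Z^\epsilon$ with $\|\tilde z-z^\star_\epsilon\|_2\le\epsilon^{5N}$ and $\mathrm{Gap}(\tilde z)\le3N^3\epsilon$.*

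### 5.1 Convergence Analysis

We can now state our main result. The hidden constants are universal.

**Theorem 4.** *Algorithm 1 is deterministic, uncoupled, and lightweight, and it plays only positive profiles. For every game, there is $T^\star=O(N^{5/2}\log\kappa)$ such that the following hold for every non-increasing input sequence $\delta_t\in(0,1]$.*

*(i) With $\pi^\star$ the EFPE of Theorem 1,*
$$\|\pi(z^{(t)})-\pi^\star\|_\infty\le\delta_t\qquad\text{for all }t>T^\star.$$

*(ii) For a universal constant $c>0$,*
$$\mathrm{Gap}(z^{(t)})\le2N\exp(-ct/N^{5/2})\qquad\text{for all }t\ge1.$$

Part (ii) does not depend on the payoffs and also covers the rounds before $T^\star$. For rational games, part (i) gives exact identification.

**Corollary 1.** *Suppose that $QU$ is integral, and run Algorithm 1 with $\delta_t=2^{-t}$. In every round $t$ after the first $O(N^{7/2}\log(NQ))$, each $\pi^\star[\sigma]$ is the fraction of least denominator within $2^{-t}$ of $\pi(z^{(t)})[\sigma]$.*

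In particular, players who know an upper bound on $Q$ can switch at a predetermined round and play an exact EFPE from then on.

### 5.2 Efficient Decomposition

Problem (4) couples the players only through $A$. Indeed, $H$ has diagonal blocks $H_1,H_2$, and $\mathcal L_B=\mathcal L_{B,1}\times\mathcal L_{B,2}$. Define player $i$'s *linear response* to a vector $g_i$ by

$$R_ig_i=\arg\min_{p\in\mathcal L_{B,i}}\Big\{\tfrac12p^\top H_ip-g_i^\top p\Big\}.$$

**Theorem 5.** *(i) The vector $R_ig_i$ can be computed in $O(|\Sigma_i|)$ operations by one bottom-up and one top-down pass over player $i$'s infosets, with closed-form local updates.*

*(ii) If the players know their own parts of $B$, $\omega$, and $g$, they can find their own parts of the solution of (4) by lightweight dynamics with exactly $2N+2$ exchanges.*

## 6 Games with Many Players

In a *network zero-sum extensive-form game* (Piliouras et al., 2022), each of $m$ players uses one sequence-form strategy against all their neighbors. Player $i$ has utility $\sum_{j\ne i}z_i^\top U_{ij}z_j$, where each $U_{ij}$ has entries in $[-1,1]$, and the utilities sum to zero at every profile. Player $i$ observes only $(Az)_i=-\sum_{j\ne i}U_{ij}z_j$. Let $N\ge6$ bound the total number of sequences. Definitions 1 and 2 then apply unchanged.

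**Theorem 6.** *In network zero-sum extensive-form games, Algorithm 1 has a randomized, uncoupled, lightweight implementation that satisfies Theorem 4(i) with probability one, with $T^\star=O(mN^{5/2}\log\kappa)$.*

## Appendix Index

Appendices A, B, and C contain the proofs for Sections 4, 5, and 6, respectively.

## A Proofs omitted from Section 4

**Lemma 2.** *For admissible $B$ and $\tau>0$, system (3) is nonsingular and has order at most $2N$. Every $P\in\mathcal P$ has degree less than $2N$ in $\epsilon$.*

*Proof.* Any values of $Fz$ and $M_{\epsilon,B}z$ can be attained by choosing $z$ top-down. At each infoset, set the actions in $B$ by their own equations, and use an action outside $B$ to satisfy the equation of $F$. Hence the rows of $F$ and $M_{\epsilon,B}$ are independent, and there are at most $N$ of them.

A solution of the homogeneous system has $z\in\mathcal L$ and $\tau\|z\|_2^2=\langle G_\tau z,z\rangle=0$. Thus $z=0$, and independence gives $\mu=0$ and $\nu=0$.

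The entries containing $\epsilon$ are covered by $|B|$ rows and $|B|$ columns. The determinant and the numerators of $z$ and $\nu$ therefore have degree at most $2|B|\le2N-4$ in $\epsilon$. Applying $M_\epsilon$ adds at most one. ∎

Let $\mathcal R=\{(\epsilon,\tau):0<\epsilon\le\bar\epsilon,\ 0<\tau\le\epsilon^{2N}\}$. Order the monomials $\epsilon^i\tau^j$ with $i<2N$ lexicographically by $(j,i)$.

**Lemma 3.** *On $\mathcal R$, every monomial is at most $\epsilon$ times any earlier one. If $P\in\mathcal P$ has earliest monomial $m_P$, with coefficient $c_P$, then on $\mathcal R$*
$$P=c_Pm_P(1+\theta_P),\qquad|\theta_P|\le\kappa^2\epsilon\le1/10.$$
*In particular, $P$ has constant sign on $\mathcal R$.*

*Proof.* Let $(j',i')>(j,i)$. If $j'=j$, the first claim is clear. Otherwise, $\epsilon^{i'}\tau^{j'}\le\epsilon^{2N}\tau^j\le\epsilon^{i+1}\tau^j$. The remaining terms of $P$ thus sum to at most $\kappa\epsilon m_P$ in absolute value, while $|c_P|\ge1/\kappa$. ∎

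Consequently, any $P,P'\in\mathcal P$ satisfy on $\mathcal R$

$$\frac P{P'}=\frac{c_P}{c_{P'}}\frac{m_P}{m_{P'}}(1+\theta),\quad|\theta|\le3\kappa^2\epsilon,\qquad\text{and}\qquad\frac1{2\kappa^2}\frac{m_P}{m_{P'}}\le\Big|\frac P{P'}\Big|\le2\kappa^2\frac{m_P}{m_{P'}}. \tag{5}$$

**Proof of Theorem 1.** Fix one point of $\mathcal R$, and let $B^\star$ be the set of zero slacks of its equilibrium. This set is admissible, since the slacks at each infoset have positive sum. By the optimality conditions on a polytope, the equilibrium solves (3) for $B^\star$ with $\nu\ge0$.

By Lemma 3, the multipliers $\nu$ and the slacks given by this system keep their signs throughout $\mathcal R$. Hence $z^\star_{\epsilon,\tau}$ solves (3) with the same set $B^\star$ at every point of $\mathcal R$.

Fix $\sigma\in\Sigma^+$, and let $P,P'$ be the numerators of $z[\sigma]$ and $z[\sigma^-]$ for $B^\star$. Then $\pi(z^\star_{\epsilon,\tau})[\sigma]=P/P'\in(0,1]$. We apply (5) in three cases.

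- If $m_P$ is earlier than $m_{P'}$, then $P/P'\ge1/(2\kappa^2\epsilon)\ge5$, which is impossible.
- If $m_P$ is later, then $P/P'\le2\kappa^2\epsilon$. Set $\pi^\star[\sigma]=0$.
- If $m_P=m_{P'}$, set $\pi^\star[\sigma]=c_P/c_{P'}$. This is the limit of $P/P'$ as $\epsilon\to0$, so it lies in $[0,1]$. The error is therefore at most $3\kappa^2\epsilon$.

This proves the bound. Now fix $\epsilon\le\bar\epsilon$ and take a limit point of $z^\star_{\epsilon,\tau}$ as $\tau\to0$. Passing to the limit in the variational inequality shows that this point is an $\epsilon$-EFPE. Since $\pi(\cdot)$ is continuous on $\mathcal Z^\epsilon$, its behavioral form is within $3\kappa^2\epsilon$ of $\pi^\star$. Letting $\epsilon\to0$ shows that $\pi^\star$ is an EFPE. ∎

**Proof of Proposition 1.** Each entry of the matrix and of the right-hand side of (3) is a single term with coefficient in $[-1,1]$. So the absolute coefficients of each determinant in Cramer's rule sum to at most $(2N)^{2N}$, and those of a slack numerator sum to at most twice that.

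At most $N$ rows involve $U$, so $Q^NP$ has integer coefficients for every $P\in\mathcal P$. This gives $\kappa\le W$. A nonzero entry of $\pi^\star$ equals $(Q^Nc_P)/(Q^Nc_{P'})$, a ratio of integers of absolute value at most $W$. ∎

**Proof of Theorem 2.** Write $B=B_\epsilon(\tilde z)$ and $s_\epsilon=M_\epsilon z^\star_\epsilon$. The slacks of $\tilde z$ and $z^\star_\epsilon$ differ by at most $2\epsilon^{5N}$. Hence $B\supseteq B^\star$, and $s_\epsilon[\sigma]\le4\epsilon^{5N}$ for every $\sigma\in B$.

*Step 1: the slacks in $B$ remain small at $\zeta$.* Let $\sigma\in B\setminus B^\star$. By (5), there is an integer $r$ such that

$$\frac{\xi^r}{2\kappa^2}\le s_\xi[\sigma]\le2\kappa^2\xi^r\qquad\text{for all }0<\xi\le\bar\epsilon.$$

If $r<5N$, then $s_\epsilon[\sigma]\ge\epsilon^{5N}/(2\kappa^2\epsilon)\ge5\epsilon^{5N}$, a contradiction. Thus $s_\zeta[\sigma]\le2\kappa^2\zeta^{5N}\le\zeta^{5N-1}$. The same bound is trivial for $\sigma\in B^\star$.

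*Step 2: $z^\star_\zeta$ is close to the guessed face.* Dividing by $z^\star_\zeta[\sigma^-]\ge\zeta^N$ gives $0\le\pi(z^\star_\zeta)[\sigma]-\zeta\le\zeta^{4N-1}$ for $\sigma\in B$. Lower these probabilities to $\zeta$, and at each infoset move the excess to an action outside $B$. The resulting profile $w$ satisfies $M_{\zeta,B}w=0$. By (1),

$$\|z^\star_\zeta-w\|_2\le2N^{3/2}\zeta^{4N-1}.$$

*Step 3: $\hat z$ is close to $z^\star_\zeta$.* Let $\tau=\zeta^{2N}$, $\mathcal L_B=\{h\in\mathcal L:M_{\zeta,B}h=0\}$, and $e=z^\star_\zeta-\hat z\in\mathcal L$. By (3) and $B\supseteq B^\star$, both $G_\tau z^\star_\zeta$ and $G_\tau\hat z$ are orthogonal to $\mathcal L_B$. Since $w-\hat z\in\mathcal L_B$,

$$\tau\|e\|_2^2=\langle G_\tau e,e\rangle=\langle G_\tau e,z^\star_\zeta-w\rangle\le2N\|e\|_2\|z^\star_\zeta-w\|_2.$$

Using $\zeta\le1/(10N^2)$, we get $\|e\|_2\le4N^{5/2}\zeta^{2N-1}\le\zeta^{2N-3}\le\zeta^{N+1}$. By (2), $\hat z$ is positive and $\|\pi(\hat z)-\pi(z^\star_\zeta)\|_\infty\le4\zeta\le\kappa^2\zeta$. Theorem 1 completes the proof. ∎

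**Proof of Proposition 2.** *The game.* Chance draws $j\in\{1,\dots,n\}$ and one of two branches, uniformly. Player 1 sees only $j$ and chooses *in* or *out* at infoset $I_j$.

- In the first branch, player 2 then picks a sign $s\in\{\pm1\}$ at infoset $J_j$. The payoff is $s/2$ after *in* and $-s/2$ after *out*.
- In the second branch, *out* pays $0$. After *in*, player 1 chooses *good* or *bad* at infoset $K_j$, and *good* pays $0$. For $j=1$, *bad* pays $-1/4$. For $j>1$, *bad* leads to a node of $J_{j-1}$, where player 2 picks $s$ and the payoff is $-s/4$.

Let $p_j$ and $q_j$ be the probabilities of *in* at $I_j$ and of *bad* at $K_j$. Let $r_j$ be the expected sign at $J_j$, and put $r_0=1$. The expected payoff is

$$\frac1{2n}\sum_{j=1}^n\Big[\big(p_j-\tfrac12\big)r_j-\tfrac14p_jq_jr_{j-1}\Big].$$

Up to the factor $1/(2n)$, its derivatives in $p_j$ and $r_j$ are

$$a_j=r_j-\tfrac14q_jr_{j-1},\qquad b_j=p_j-\tfrac12-\tfrac14p_{j+1}q_{j+1},$$

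where $p_{n+1}q_{n+1}=0$.

*Nash equilibria.* Consider any NE. If $r_j>1/4$, then $a_j>0$, so $p_j=1$. Then $b_j>0$, which forces $r_j=-1$, a contradiction. If $r_j<-1/4$, then likewise $p_j=0$, $b_j<0$, and $r_j=1$, again a contradiction. So $|r_j|\le1/4$, which gives $b_j=0$ and $p_j\in[1/2,3/4]$.

Limit points of $\epsilon$-EFPEs are NEs. So are limit points of the regularized equilibria, because the regularizer is bounded. In both cases, we may therefore assume $p_j\in[1/4,7/8]$.

*Perfect equilibria.* In an $\epsilon$-EFPE with small $\epsilon$, the value $p_j$ is interior, so $a_j=0$. By induction, $r_j=q_jr_{j-1}/4>0$ for all $j$. Thus *bad* is strictly worse than *good*, and $q_j=\epsilon$. Every EFPE therefore has $q_j=0$ for all $j$.

*Regularized equilibria.* Let $\psi(w)=(w-\epsilon)\log(w-\epsilon)+(1-w-\epsilon)\log(1-w-\epsilon)$. Player 1's penalty in Bernasconi et al. (2022) is

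$$\frac1\lambda\sum_j\big[\alpha\psi(p_j)+\alpha'p_j\psi(q_j)\big],$$

where $\alpha,\alpha'>0$ are constants. Below, constants may depend on $n$. Since $\psi$ and $\psi'(p_j)$ are bounded, the first-order conditions in $p_j$ and $q_j$ give, for some $c>0$,

$$r_j=\tfrac14q_jr_{j-1}+O(1/\lambda),\qquad\frac{q_j-\epsilon}{1-q_j-\epsilon}=e^{-c\lambda r_{j-1}}. \tag{6}$$

If $r_{j-1}\ge0$, then $q_j\le\epsilon+e^{-c\lambda r_{j-1}}$, so $0\le q_jr_{j-1}\le\epsilon r_{j-1}+1/(c\lambda)$. If $r_{j-1}<0$, then $q_jr_{j-1}\le0$. Induction yields $r_j\le\epsilon^j+O(1/\lambda)$.

Suppose that $\lambda_k\epsilon_k^{n-1}$ is bounded along a subsequence. Along it, $\lambda r_{n-1}$ is bounded above, so (6) keeps $q_n$ away from zero. The sequence-form entry $p_nq_n$ also stays away from zero, which contradicts convergence to an EFPE.

*The rate.* For large $k$, we now have $\epsilon_k\ge\lambda_k^{-1/(n-1)}\ge(\eta T/2)^{-1/(2n-2)}$. The iterate ending phase $k$ lies in $\mathcal Z^{\epsilon_k}$, so it has $q_1\ge\epsilon_k$. Its behavioral distance from every EFPE is thus at least $\epsilon_k$. Its sequence-form distance is at least $\epsilon_k/4$, since either $p_1\le1/4$ or $p_1q_1\ge\epsilon_k/4$. ∎

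## B Proofs omitted from Section 5

### B.1 Exchanges and Decomposition

**Proof of Lemma 1.** Player $i$ sets $c_i=1+4\|p_i\|_\infty/(\gamma\min_\sigma\bar z_i[\sigma])$ and plays

$$\bar z_i,\qquad\bar z_i+p_i/c_i,\qquad\bar z_i+p_i/c_i^2.$$

Positivity and the distance bounds follow from (2) with $\theta=\gamma/4$.

In the first round, player 1 observes $U\bar z_2$. Subtracting it from the next two observations gives $a=Up_2/c_2$ and $b=Up_2/c_2^2$. Then $Up_2$ equals $a^2/b$ in the entries where $b\ne0$, and it vanishes elsewhere. Player 2 proceeds in the same way. ∎

**Proof of Theorem 5.** (i) We eliminate variables from the leaves to the root. The objective is the sum of the terms $\frac\tau2p[\sigma]^2-g_i[\sigma]p[\sigma]$ and $\frac12\omega[\sigma](p[\sigma]-\epsilon p[\sigma^-])^2$.

Let $V_\sigma(u)$ be the first of these terms for $\sigma$, plus the minimum of all terms for the strict extensions of $\sigma$, subject to the constraints and to $p[\sigma]=u$. We show inductively that, up to an additive constant, $V_\sigma(u)=\frac12\alpha_\sigma u^2-\beta_\sigma u$ with $\alpha_\sigma\ge\tau$.

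Consider an infoset $I$ whose parent sequence has value $u$, and write $p[(I,a)]=\epsilon u+r_a$. We must minimize

$$\sum_a\Big[V_{(I,a)}(\epsilon u+r_a)+\tfrac12\omega_ar_a^2\Big]$$

subject to $\sum_ar_a=(1-n_I\epsilon)u$ and to $r_a=0$ for actions in $B$. Put $c_a=0$ for actions in $B$, and $c_a=1/(\alpha_a+\omega_a)$ otherwise. Admissibility gives $\sum_ac_a>0$, and the Lagrange conditions give

$$r_a=c_a(\vartheta+\beta_a-\epsilon\alpha_au),\qquad\vartheta=\frac{(1-n_I\epsilon)u-\sum_ac_a(\beta_a-\epsilon\alpha_au)}{\sum_ac_a}.$$

Each $r_a$ is affine in $u$. The minimum is therefore a convex quadratic in $u$, whose coefficients take $O(n_I)$ operations to compute. Adding these quadratics, over the infosets that immediately follow $\sigma$, to $\frac\tau2u^2-g_i[\sigma]u$ gives $V_\sigma$. A top-down pass, starting from the value $0$ at the empty sequence, recovers the minimizer.

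(ii) Problem (4) is equivalent to $h_1=R_1(g_1+Uh_2)$ and $h_2=R_2(g_2-U^\top h_1)$. Eliminating $h_2$ gives

$$(\mathrm{Id}+R_1UR_2U^\top)h_1=R_1(g_1+UR_2g_2). \tag{7}$$

If the columns of $E_i$ form a basis of $\mathcal L_{B,i}$, then $R_i=E_i(E_i^\top H_iE_i)^{-1}E_i^\top$, which is symmetric and positive semidefinite. For $p,q\in\mathcal L_{B,1}$,

$$q^\top H_1(\mathrm{Id}+R_1UR_2U^\top)p=q^\top H_1p+q^\top UR_2U^\top p.$$

So the operator in (7) is self-adjoint and positive definite on $\mathcal L_{B,1}$ for the inner product defined by $H_1$.

For such an operator on a space of dimension at most $N$, the conjugate gradient method started at zero finds the exact solution in at most $N$ iterations (Hestenes and Stiefel, 1952). It stores $O(1)$ vectors. Each iteration applies the operator once and performs $O(1)$ inner products and vector updates.

Player 1 runs this method. An inner product costs $O(N)$, because each row of $M_\epsilon$ has two nonzero entries. Applying the operator to $p$ takes two exchanges: player 1 submits $p$, and player 2 then submits $R_2U^\top p$. A player with nothing to submit uses the zero vector. One initial exchange of $R_2g_2$ provides the right-hand side, and one final exchange of $h_1$ lets player 2 compute $h_2$. If the method stops early, player 1 pads it with zero vectors. ∎

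### B.2 Analysis of Algorithm 2

Fix $\epsilon\le N^{-6}$ and $\tau=\epsilon^{2N}$, and write $G=G_\tau$ and $M=M_\epsilon$. Call $z\in\mathcal E$ *$(\lambda,\rho)$-central* if $s=Mz>0$ and there is a vector $e$ with $\|e\|_2\le\rho$ such that

$$\lambda\langle Gz,v\rangle=\langle\mathbf 1+e,Mv/s\rangle\qquad\forall v\in\mathcal L. \tag{8}$$

**Lemma 4.** *The point $z^\circ$ is $(\epsilon,1/4)$-central.*

*Proof.* The numbers $D_{(I,a)}$ at an infoset sum to at most the value of $D$ at the parent sequence. By induction from the root, $z^\circ[\sigma]\ge D_\sigma/N\ge1/N$. Hence $s=Mz^\circ\ge1/(2N)$.

The point $z^\circ$ maximizes $\sum_{\sigma\in\Sigma^+}\log z[\sigma]=\sum_{\sigma\in\Sigma^+}D_\sigma\log\pi(z)[\sigma]$ over positive profiles. Therefore $\sum_{\sigma\in\Sigma^+}v[\sigma]/z^\circ[\sigma]=0$ for all $v\in\mathcal L$.

Let $\varphi(v)=\epsilon\langle Gz^\circ,v\rangle-\langle\mathbf 1,Mv/s\rangle$. The map $v\mapsto Mv/s$ is injective on $\mathcal L$. By Riesz representation on its image, it suffices to prove $|\varphi(v)|\le1/4$ whenever $\|Mv/s\|_2\le1$.

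For such $v$, we have $z^\circ+v\in\mathcal Z^\epsilon$, so $\|v\|_\infty\le1$. It follows that

$$\left|\frac{(Mv)[\sigma]}{s[\sigma]}-\frac{v[\sigma]}{z^\circ[\sigma]}\right|=\frac{\epsilon\,\big|v[\sigma]z^\circ[\sigma^-]-v[\sigma^-]z^\circ[\sigma]\big|}{z^\circ[\sigma]\,s[\sigma]}\le4N^2\epsilon.$$

Thus $|\varphi(v)|\le(2N^2+4N^3)\epsilon\le1/4$. ∎

**Lemma 5.** *Each iteration of Algorithm 2 preserves $(\lambda,1/4)$-centrality for the current value of $\lambda$.*

*Proof.* Let $\theta=1/(5\ell)$. Multiplying $\lambda$ by $1+\theta$ replaces $e$ in (8) with $(1+\theta)e+\theta\mathbf 1$. The new vector, which we again call $e$, has norm at most $\frac65\cdot\frac14+\frac15=\frac12$.

Let $h$ be the step and $u=Mh/s$. Problem (4) states that

$$\lambda\langle G(z+h),v\rangle=\langle\mathbf 1-u,Mv/s\rangle\qquad\forall v\in\mathcal L. \tag{9}$$

Subtracting (8) and taking $v=h$ gives $0\le\lambda\langle Gh,h\rangle=-\|u\|_2^2-\langle e,u\rangle$. Hence $\|u\|_2\le1/2$, and the new slack $s^+=s(\mathbf 1+u)$ is positive.

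Since $(\mathbf 1-u)/s=(\mathbf 1-u^2)/s^+$, equation (9) is (8) at $z+h$ with error vector $-u^2$. The norm of this vector is at most $\|u\|_2^2\le1/4$. ∎

**Proof of Theorem 3.** By Lemmas 4 and 5, all iterates have positive slacks, and the output $\tilde z$ is $(\lambda,1/4)$-central. The value of $\lambda$ at least doubles every $5\ell$ iterations, so at the end $\lambda\ge\epsilon^{1-14N}\ge\epsilon^{-13N}$.

For $w\in\mathcal Z^\epsilon$, take $v=\tilde z-w$ in (8). Since $Mw\ge0$ and the entries of $\mathbf 1+e$ lie in $(0,2)$,

$$\langle G\tilde z,\tilde z-w\rangle=\frac1\lambda\langle\mathbf 1+e,\mathbf 1-Mw/s\rangle\le\frac{2N}\lambda\le\epsilon^{12N}. \tag{10}$$

Taking $w=z^\star_\epsilon$ and using its variational inequality,

$$\epsilon^{2N}\|\tilde z-z^\star_\epsilon\|_2^2=\langle G(\tilde z-z^\star_\epsilon),\tilde z-z^\star_\epsilon\rangle\le\epsilon^{12N}.$$

This is the distance bound.

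For the gap, take any $w\in\mathcal Z$ and a behavioral profile $\pi$ realizing it. Replacing $\pi$ by $\epsilon+(1-n_I\epsilon)\pi$ at each infoset gives $w'\in\mathcal Z^\epsilon$, with $\|w-w'\|_\infty\le2N\epsilon$ by (1). Since $\|A\tilde z\|_1\le N^2$, applying (10) to $w'$ yields

$$\langle A\tilde z,\tilde z-w\rangle\le\epsilon^{12N}+N\tau+2N^3\epsilon\le3N^3\epsilon.\qquad∎$$

### B.3 Convergence Analysis

**Proof of Theorem 4.** *Resources.* Forming $g$ in either algorithm takes one exchange, and all the other data of (4) are local to the players. By Theorem 5, each linear problem therefore takes $3(2N+3)$ rounds of lightweight dynamics. Phase $k$ solves $O(N^{3/2}\log(1/\epsilon_k))$ such problems. Since $\log(1/\epsilon_k)$ doubles with $k$, there is a universal constant $C$ with

$$t_k\le CN^{5/2}\log(1/\epsilon_k). \tag{11}$$

Step 5 keeps the anchor positive, so all played profiles are positive by Lemma 1.

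(i) Call phase $k$ *good* if $\epsilon_{k-1}\le1/(10N\kappa^2)$. In a good phase, $\zeta_k\le\epsilon_k\le\bar\epsilon$. Theorems 2 and 3 then show that $\hat z$ is positive and $\|\pi(\hat z)-\pi^\star\|_\infty\le4\kappa^2\zeta_k$. By Theorem 1 and (1),

$$\|\hat z-\tilde z\|_\infty\le\|\hat z-z^\star_{\epsilon_k}\|_\infty+\epsilon_k^{5N}\le8N\kappa^2\epsilon_k=8N\kappa^2\epsilon_{k-1}^2\le\epsilon_{k-1}.$$

Both players therefore accept $\hat z$ as the anchor. By Lemma 1, every round $t$ of phase $k+1$ satisfies

$$\|\pi(z^{(t)})-\pi^\star\|_\infty\le(4\kappa^2+1)\zeta_k\le5\kappa^2\epsilon_k\,\delta_{t_{k+1}}\le\delta_t.$$

Let $k_0$ be the first good phase. All later phases are good too, so the claim holds with $T^\star=t_{k_0}$. If $k_0=1$, then $\log(1/\epsilon_{k_0})=12\log N$. Otherwise, $\epsilon_{k_0-2}>1/(10N\kappa^2)$, so $\log(1/\epsilon_{k_0})\le4\log(10N\kappa^2)$. Since $\kappa\ge N$, (11) gives $T^\star=O(N^{5/2}\log\kappa)$ in both cases.

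(ii) Let $t$ belong to phase $k+1$, with $k\ge1$, and let $\tilde z$ be the output of Algorithm 2 in phase $k$. Step 5 and Lemma 1 give $\|z^{(t)}-\tilde z\|_\infty\le\epsilon_{k-1}+\zeta_k\le2\epsilon_{k-1}$.

The function $\mathrm{Gap}(z)=\max_{w\in\mathcal Z}\langle-Az,w\rangle$ is $N^2$-Lipschitz in the $\ell_\infty$-norm. By Theorem 3 and $\epsilon_{k-1}\le N^{-6}$,

$$\mathrm{Gap}(z^{(t)})\le3N^3\epsilon_k+2N^2\epsilon_{k-1}\le3N^2\epsilon_{k-1}\le\epsilon_{k-1}^{1/2}.$$

By (11), $t\le4CN^{5/2}\log(1/\epsilon_{k-1})$, so the gap is at most $\exp(-t/(8CN^{5/2}))$. In the first phase, the gap is at most $2$ and $t\le12CN^{5/2}\log N$. The claim follows with $c=1/(12C)$. ∎

**Proof of Corollary 1.** By Proposition 1, $T^\star=O(N^{7/2}\log(NQ))$. Let $t>\max\{T^\star,2\log_2W+1\}$. Then $\pi^\star[\sigma]$ is within $2^{-t}$ of $\pi(z^{(t)})[\sigma]$ and has denominator at most $W$. Any other fraction with denominator at most $W$ differs from it by at least $W^{-2}>2\cdot2^{-t}$, and so lies outside that interval. ∎

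## C Proofs omitted from Section 6

**Proof of Theorem 6.** The quadratic $\langle Az,z\rangle$ vanishes on $\mathcal Z$, and hence on its affine hull $\mathcal E$. Its second-order part gives $\langle Ah,h\rangle=0$ for all $h\in\mathcal L$.

The proofs of Theorems 1 and 2, of the distance bound in Theorem 3, and of Theorem 4(i) use only this identity and the bound on the entries of $A$. It thus suffices to implement exchanges and to solve (4) in $O(mN)$ rounds.

For an exchange, the players take turns applying Lemma 1 while the others play their anchors. Each player adds up the contributions recovered. This takes $3m$ rounds.

To solve (4), let $R$ be the block-diagonal matrix of linear responses, which the players apply by Theorem 5(i). Let $\Phi=-RA$, viewed as an operator on $\mathcal L_B$, and let $v_0=Rg$. Then (4) reads $(\mathrm{Id}-\Phi)h=v_0$. If $\Phi h=h$, then $h^\top Hh=-h^\top Ah=0$, so $h=0$. Thus $1$ is not an eigenvalue of $\Phi$.

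The players generate $v_j=\Phi^jv_0$ with one exchange per term. Let $\chi_i$ be the minimal polynomial of the sequence of blocks $((v_j)_i)_{j\ge0}$. It divides the characteristic polynomial of $\Phi$, so it has degree at most $N$ and $\chi_i(1)\ne0$. Write

$$\chi_i(1)-\chi_i(s)=(1-s)\sum_{j<N}b_js^j.$$

Substituting $\Phi$ and applying both sides to $h$ gives $\chi_i(1)h-\chi_i(\Phi)h=\sum_{j<N}b_jv_j$. Since $(\mathrm{Id}-\Phi)^{-1}$ is a polynomial in $\Phi$, the vector $h$ is a linear combination of the $v_j$. The $i$-th block of $\chi_i(\Phi)h$ therefore vanishes, and

$$h_i=\frac1{\chi_i(1)}\sum_{j<N}b_j\,(v_j)_i. \tag{12}$$

It remains to find $\chi_i$ with linear memory. At the start of the algorithm, player $i$ draws a standard Gaussian vector $\xi_i$. The minimal polynomial of the scalar sequence $\langle\xi_i,(v_j)_i\rangle$ divides $\chi_i$. Each of the finitely many proper monic divisors of $\chi_i$ annihilates this sequence only when $\xi_i$ lies in a proper subspace. So the two minimal polynomials coincide almost surely.

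The Berlekamp–Massey algorithm finds the minimal polynomial of a scalar linear recurrence of order at most $N$ from its first $2N$ terms, with $O(N)$ memory and $O(N)$ operations per term (Massey, 1969). One pass over $v_0,\dots,v_{2N-1}$ thus gives $\chi_i$, and a second pass accumulates (12). The two passes take at most $3N$ exchanges.

Finally, the execution in which every linear problem is solved correctly is deterministic and contains countably many such problems. With probability one, the vectors $\xi_i$ work for all of them. ∎
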